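# Engineering the Misfit: Optimal Weak Teachers for Unknown Strong Students

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong model finetuned on the labels of a weak model can outperform its teacher. Charikar, Pabbaraju and Shiragur [CPS24] showed that for convex students this gain is at least the *misfit* between the two models. They asked how to obtain weak models for which the misfit is large.

We answer this question without any knowledge of the strong model. For any family of units, any data distribution and any target that is a mixture of the units, we construct a random $k$-unit teacher whose errors look like white noise. The error bound for every realizable student of dimension $d$, convex or not, is then about $d/k$ times that of the teacher. This is optimal: for every parametric family of units, the best scaling exponent of a student exceeds the best scaling exponent of a teacher by exactly one. We extend the construction to deep networks with smooth activations. For classification, we show that $\tilde\Theta(\gamma^{-1}\sqrt{d/\varepsilon})$ weak classifiers from a pool with small margin $\gamma$ are necessary and sufficient to teach every student of VC dimension $d$ to error $\varepsilon$. Combining their votes directly can require $\Omega(\gamma^{-2})$ of them.

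## 1 Introduction

As AI models improve, they will increasingly be trained by supervisors less capable than themselves. Burns et al. [BIK+23] found that this can work: a large language model finetuned on the predictions of a small one often beats the small one. The improvement is only partial, however, and it varies greatly between tasks.

Charikar, Pabbaraju and Shiragur [CPS24] gave a geometric account of the phenomenon. If the student minimizes squared loss over a convex class containing the target, it improves on its teacher by at least its misfit on the weak labels. This leaves open whether there is any misfit. Indeed, for any fixed teacher, the two-dimensional student spanned by the target and the teacher copies every mistake. Those authors therefore raised the problem of obtaining weak models that produce large misfits. Since a weak supervisor cannot be expected to understand its student, we study the following form of the problem:

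> *Can a weak model be built so that every strong student removes almost all of its error, and how much error must remain?*

We show that it can, provided that the student's class is fixed independently of the teacher's random choices. This is the usual order of events, since pretraining precedes weak supervision. In the worst case over tasks, and up to logarithmic factors, our answer is the following principle:

> **Error of the student ≈ (dimension of the student / size of the teacher) × smallest possible error of the teacher**

Intuitively, a small model must make errors, but it has a great deal of freedom in choosing them. A student can absorb only the part of the error that lies in the directions it can express. We show that a $k$-unit teacher can always spread its error over about $k$ directions, with essentially no systematic component. A $d$-dimensional student then absorbs a $d/k$ share. There is no label noise in our setting. What the student removes is the teacher's *approximation* error.

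We start in the model of [CPS24], with frozen representations and linear heads. For any random feature representation of dimension $k$, an explicit head has error at most $1/k$ and leaves every student with error at most $d/k^2$ (Theorem 1). Our main construction also chooses the units (Theorem 2). It adapts to their geometry and covers arbitrary student classes, including fully finetuned networks. We prove a matching lower bound for *every* parametric family of units on *every* distribution (Theorem 3). We then treat deep teachers (Theorem 4) and ensembles of classifiers under the 0–1 loss (Theorem 5). Ensembles and classification are two further directions proposed in [CPS24]. Finally, we show that for tasks with slow scaling laws, a good teacher can be forced to be a bad predictor (Section 5).

## 2 Related Work and Preliminaries

### 2.1 Related Work

The misfit inequality has been extended to Bregman losses and beyond convex classes [MP25, XYWL25]. These extensions express the gain through the misfit, but do not ensure that it is large.

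Large gains are known in particular models, such as linear regression [DLL+25] and random feature ridge regression [WCMM26]. Closest to us, Medvedev et al. [MLY+25] reduce the error of $k$ random ReLU features on the sphere by a factor $\tilde O(k^{-1/2})$. They also square the error in a Gaussian linear model, and prove that squaring is the limit for least-squares teachers and a broad class of students. Oliveira and Paquette [OP26] obtain the quadratic improvement for pure harmonic targets using deterministic equivalents. These works analyze a standard teacher under distributional or spectral assumptions. We design the teacher, and need no assumption on the inputs or on how the two representations are related.

Ildiz et al. [IGT+24] optimize the teacher for a known linear student, and Li and Cai [LC26] weight several supervisors for a known linear student. Our teacher serves all students at once.

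Our tools come from approximation and discrepancy theory.

- The error $1/k$ for $k$-term mixtures is due to Maurey [Pis81]. Hayakawa, Oberhauser and Lyons [HOL22] improve it by preserving a subspace exactly.
- Testing a teacher against one function is a quadrature problem [Bac17]. There, the gain of $k^{-1/2}$ from randomization and control variates is classical for smoothness classes [Bak59, Nov88].
- Sub-Gaussian thinning of a uniform mixture at level $O(1/k)$ is known [CGS+25], building on kernel thinning [DM24] and the Gram–Schmidt walk [BDGL18]. This is essentially the case $\rho=1$ of Proposition 7(b). We prove the stronger statement we need by making Rothvoss's Gaussian projection method [Rot17] unbiased and using the degrees-of-freedom identity of [MW00].
- The volume comparison in Appendix A follows an idea in [SX22].

Discrepancy has also been used in boosting, to sparsify votes [GLM19] and to beat the $\gamma^{-2}$ barrier [Fre95] for base classes of small VC dimension [AGHM21]. In Theorem 5 the base class is arbitrary.

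### 2.2 Preliminaries

All functions lie in $L_2(\mathcal P)$, which we assume separable, where $\mathcal P$ is the data distribution. We write $\Pi_Q$ for projection onto a closed convex set $Q$. The letter $C$ denotes an absolute constant that may change between occurrences.

The target is $f^\star$ and the teacher is $w$. The student picks $g$ from a class $V$ so as to fit $w$. In the notation of [CPS24], $w=f_w\circ h_w$, $V=V_s$ and $g=f_{sw}\circ h_s$. The *error* of a model $f$ is $\|f-f^\star\|^2$, and the *misfit* is $\|g-w\|^2$. The class $V$ may depend on the target and on the distribution of $w$, but not on its realization.

**Size of the teacher.** A *dictionary* $\mathcal D$ is a set of functions of norm at most 1, called units. These may be neurons, trees or whole models. Let $K$ be the convex hull of $\mathcal D$, and let $\mathcal W_k$ be the set of convex combinations of at most $k$ units. Signs and scale can be absorbed into $\mathcal D$ and $f^\star$. The Kolmogorov widths of the dictionary are
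$$\rho_m=\inf_{\dim U\le m}\ \sup_{\phi\in\mathcal D}\operatorname{dist}(\phi,U)\le 1,$$
where $U$ ranges over linear subspaces.

**Dimension of the student.** Let $\omega(T)=\mathbb E\sup_{t\in T}\langle G,t\rangle$ denote Gaussian width, with $G$ the standard Gaussian process on $L_2(\mathcal P)$. For $r\ge0$, with $0/0=0$, define
$$T_r(V)=\Big\{\frac{v-v'}{\max(r,\|v-v'\|)}:v,v'\in V\Big\},\qquad \dim_r(V)=1+\omega(T_r(V))^2 .$$
If $V$ lies in a $d$-dimensional subspace, then $\dim_0(V)\le d+1$.

Suppose instead that $V$ has $\delta$-covering number at most $(A/\delta)^d$ for all $\delta\le1$, where $A\ge2$. The map $u\mapsto u/\max(r,\|u\|)$ is $1/r$-Lipschitz, so Dudley's inequality gives
$$\dim_r(V)\le Cd\log(A/r)\qquad(0<r\le1).\tag{1}$$
This covers networks that depend in a Lipschitz way on $d$ bounded weights. Classifiers of VC dimension $d$ have covering numbers at most $(2/\delta)^{Cd}$ [Ver18, Theorem 8.3.18], so they satisfy (1) with $A=2$.

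## 3 Results

We first consider a frozen weak representation, drawn without reference to the task. The targets are those of the standard random feature model [RR08].

**Theorem 1 (Teaching with a Frozen Representation).** *Let $f^\star=\mathbb E_{\theta\sim\pi}[a(\theta)\phi_\theta]$, where $\|\phi_\theta\|\le1$ and $|a(\theta)|\le1$. Let $h_w=(\phi_{\theta_1},\dots,\phi_{\theta_k})$ with the $\theta_j$ drawn independently from $\pi$. There is an explicit linear head on $h_w$ whose output $w$ satisfies $\mathbb E\|w-f^\star\|^2\le1/k$ and, for every $d$-dimensional subspace $V$,*
$$\mathbb E\|\Pi_Vw-f^\star\|^2\le\operatorname{dist}(f^\star,V)^2+\frac d{k^2}.$$
*More generally, $\mathbb E\|Sw-f^\star\|^2\le\|Sf^\star-f^\star\|^2+\|S\|_{\mathrm{HS}}^2/k^2$ for every Hilbert–Schmidt operator $S$.*

When $f^\star\in V$, the expected misfit therefore accounts for all but $d/k^2$ of the teacher's expected error.

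The last statement covers students that could imitate the teacher perfectly but are stopped early. Gradient flow with a trace-class kernel operator $H$ has $S=I-e^{-tH}$ and $\|S\|_{\rm HS}^2\le t\operatorname{tr}H$. If $f^\star$ is spanned by eigenfunctions with eigenvalues at least $\lambda$, stopping at $t=\lambda^{-1}\log k$ gives error at most $(1+\lambda^{-1}\operatorname{tr}H\cdot\log k)/k^2$.

Our main theorem removes all structural assumptions on the student and adapts to the dictionary.

**Theorem 2 (A Universal Teacher).** *Let $\mathcal D$ be any dictionary, $f^\star\in K$, $k\ge32$ and $\rho=\rho_{\lfloor k/32\rfloor}$. There is a random teacher $w\in\mathcal W_k$ that always satisfies*
$$\|w-f^\star\|^2\le C\rho^2/k$$
*and has the following property. Let $V$ be any class and let $\varepsilon=\operatorname{dist}(f^\star,V)^2$. Let $g\in V$ be any student whose misfit is within $\tau$ of the infimum over $V$, where $\tau\geq 0$ may be random. Then for every $r\ge0$,*
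$$\mathbb E\|g-f^\star\|^2\le C\Big(\frac{\dim_r(V)}{k}\cdot\frac{\rho^2}{k}+r^2+\varepsilon+\mathbb E\tau\Big).\tag{2}$$

The term $\varepsilon$ would be present with true labels too. The term $\tau$ accounts for imperfect optimization and for finitely many weak labels. For bounded classes, the latter contribution is controlled by uniform convergence as in [CPS24].

Next, we show that the factor $d/k$ is the right one for each dictionary separately. Define the optimal *prediction error* and *teaching error* by
$$\mathsf P_k=\sup_{f^\star\in K}\ \inf_{w\in\mathcal W_k}\|w-f^\star\|^2,\qquad \mathsf T_k(d)=\sup_{f^\star\in K}\ \inf_{\mu}\ \sup_{V}\ \mathbb E_{w\sim\mu}\|\Pi_Vw-f^\star\|^2 .$$
Here $\mu$ ranges over distributions on $\mathcal W_k$, and $V$ over subspaces of dimension at most $d$ that contain $f^\star$. The *exponent* of a sequence $x_k$ is $\liminf_k\log(1/x_k)/\log k$, which may be infinite. A dictionary is *parametric* if its $\delta$-covering numbers are at most $(A/\delta)^p$ for some $A,p$ and all $\delta\le1$.

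**Theorem 3 (The Teaching Exponent).** *Let $\mathcal D$ be a parametric dictionary, and let $\beta$ be the exponent of $\rho_k$. Then $\mathsf P_k$ has exponent $1+2\beta$, and $\mathsf T_k(d)$ has exponent $2+2\beta$ for every fixed $d\ge2$. Moreover, if $\rho_k=\Theta(k^{-\beta})$, then $\mathsf T_k(d)$ equals $(d/k)\,\mathsf P_k$ up to factors polylogarithmic in $k$, for all $2\le d\le k$.*

For example, two-layer ReLU networks with bounded weights, on the uniform distribution over a ball in $\mathbb R^D$ with $D\ge2$, have prediction exponent $1+3/D$ [SX24]. Their teaching exponent is therefore $2+3/D$. Randomness is essential: if $\mu$ had to be a point mass, the student $\operatorname{span}(f^\star,w)$ would force $\mathsf T_k(2)=\mathsf P_k$.

We now turn to deep teachers. Consider networks whose first-layer units $h^1_i$ are arbitrary functions with $|h_i^1|\le1$, and whose later layers and output are
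$$h^{\ell+1}_j=\psi\Big(\theta^\ell_j+\sum_ia^\ell_iW^\ell_{ji}h^\ell_i\Big)\quad(1\le\ell<L),\qquad f=\sum_ia^L_iW^L_ih^L_i .$$
Each $a^\ell$ is a probability vector, and all entries of $W$ are at most $B$ in absolute value. The activation satisfies $|\psi|,|\psi'|,|\psi''|\le1$, as sigmoid and tanh do.

**Theorem 4 (Deep Teachers).** *Let $f^\star$ be such a network, of arbitrary width, and let $k\ge32$. There is a random network $w$ of the same form, with at most $k$ units per layer, such that $\mathbb E\|w-f^\star\|^2\le C/k$ and every student satisfies (2) with $\rho=1$. Here $C$ depends only on $L$ and $B$.*

Finally, let the target, the units and the students be $\pm1$-valued. The dictionary has *margin* $\gamma$ if some $\bar f\in K$ satisfies $f^\star\bar f\ge\gamma$ almost surely. This is the margin form of the weak learning assumption in boosting. A *committee* $w\in\mathcal W_k$ labels each input using one member, drawn according to the weights. The student minimizes its disagreement with these labels, which is $(1-\langle g,w\rangle)/2$.

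**Theorem 5 (Teaching by a Small Committee).** *Let $d\ge1$ and $\varepsilon,\gamma\in(0,1)$.*

*(a) Suppose that $\bar f$ witnesses margin $\gamma$ and that $k\ge C\gamma^{-1}\sqrt{d\log(2/\varepsilon)/\varepsilon}$. There is a random committee in $\mathcal W_k$, constructed from the mixture $\bar f$ and $\mathcal P$ alone, such that for every class $V\ni f^\star$ of VC dimension at most $d$, the student has $\mathbb E\,\mathcal P(g\ne f^\star)\le\varepsilon$.*

*(b) There is an absolute constant $c>0$ for which the following holds. If $\varepsilon\le c^2$ and $d/\varepsilon\le\gamma^{-2}$, there is an instance with margin $\gamma$ on which no random committee of at most $c\gamma^{-1}\sqrt{d/\varepsilon}$ members has this guarantee.*

Given the weighted pool, selecting the committee uses no true labels. The committee itself may be close to useless as a predictor. To see this, take a uniform label and a very large pool whose members are independently correct with probability $1/2+\gamma$. Condition on the overwhelmingly likely event that their average has margin $\gamma$. By Pinsker's inequality, every function of $k$ votes has accuracy at most $1/2+O(\gamma\sqrt k)$. For fixed $d$ and $\varepsilon$, a committee of the size in (a) thus has accuracy $1/2+O(\sqrt\gamma)$, while its students have accuracy $1-\varepsilon$.

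## 4 Main Proof Technique

We prove Theorems 1 and 2 here, and the other theorems in the appendices. The first proof uses the earlier features as control variates for the later ones.

**Proof of Theorem 1.** Let $\Pi_j$ project onto the span of the first $j$ features, with $\Pi_0=0$. Let $q_j=(I-\Pi_{j-1})\phi_{\theta_j}$, and define
$$w=\frac1k\sum_{j=1}^k\big(\Pi_{j-1}f^\star+a(\theta_j)q_j\big).$$
This is a linear function of $h_w$. Given $\theta_1,\dots,\theta_{j-1}$, the mean of $a(\theta_j)q_j$ is $(I-\Pi_{j-1})f^\star$. Hence
$$w-f^\star=\frac1k\sum_{j=1}^k\big(a(\theta_j)q_j-\mathbb E[a(\theta_j)q_j\mid\theta_1,\dots,\theta_{j-1}]\big)$$
is a sum of martingale differences. In particular, $\mathbb Ew=f^\star$ and $\mathbb E\|w-f^\star\|^2\le k^{-2}\sum_j\mathbb E\|q_j\|^2\le1/k$.

The $q_j$ are orthogonal and have norm at most 1. By Bessel's inequality, for every $u$,
$$\mathbb E\langle u,w-f^\star\rangle^2\le\frac1{k^2}\,\mathbb E\sum_j\langle u,q_j\rangle^2\le\frac{\|u\|^2}{k^2}.$$
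Summing over $u=S^*e_i$ for an orthonormal basis $(e_i)$ gives $\mathbb E\|S(w-f^\star)\|^2\le\|S\|_{\rm HS}^2/k^2$. The bias–variance decomposition proves the general statement, and $S=\Pi_V$ gives the special one. ∎

A non-convex student can search over many directions, so for Theorem 2 we need Gaussian tails. We obtain them by applying the projection viewpoint of [CPS24] to the *teacher*. We add Gaussian noise to the target and project onto a polytope. Projection does not amplify the noise, and it tends to land on a low-dimensional face, which makes the teacher small. A shift of the target removes the bias.

**Lemma 6 (Unbiased Projection).** *Let $Q$ be a polytope in a Euclidean space $E$, with $0$ in its interior. Let $G$ be a standard Gaussian in $E$ and let $\sigma>0$. There is $y\in E$ such that $c=\Pi_Q(y+\sigma G)$ has mean zero and satisfies*
$$\mathbb Ee^{\langle u,c\rangle}\le e^{\sigma^2\|u\|^2/2}\ \ (u\in E),\qquad \mathbb E\|c\|^2\le\sigma\,\mathbb E\langle G,c\rangle=\sigma^2\,\mathbb E\dim F,$$
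*where $F$ is the smallest face of $Q$ containing $c$.*

**Proof.** The function $\Psi(z)=\max_{q\in Q}(\langle z,q\rangle-\|q\|^2/2)$ is convex and Lipschitz. Its gradient is the unique maximizer, $\Pi_Q(z)$. If $Q$ contains the ball of radius $\delta$ about $0$, Jensen's inequality gives
$$\mathbb E\Psi(y+\sigma G)\ge\Psi(y)\ge\delta\|y\|-\delta^2/2.$$
So the left side attains its minimum at some $y$. Its gradient there is $\mathbb Ec$, which is therefore zero.

Projection is 1-Lipschitz, so $\langle u,c\rangle$ is a centered, $\sigma\|u\|$-Lipschitz function of $G$. The first bound is then the Gaussian concentration inequality [BLM13, Theorem 5.5].

Put $z=y+\sigma G$. Since $0\in Q$, the Pythagorean inequality gives $\|c\|^2+\|z-c\|^2\le\|z\|^2$, that is, $\|c\|^2\le\langle z,c\rangle$. As $\mathbb Ec=0$, we get $\mathbb E\|c\|^2\le\sigma\mathbb E\langle G,c\rangle$.

Finally, the points that project into the relative interior of a given face form a convex set. On that set, $\Pi_Q$ is the projection onto the affine hull of the face. Hence $\operatorname{div}\Pi_Q(z)=\dim F$ almost everywhere, and Gaussian integration by parts gives $\mathbb E\langle G,c\rangle=\sigma\mathbb E\dim F$. ∎

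For a mixture of $N$ units, one application of the lemma already gives a teacher with at most $1+\sqrt{2\log N}/\sigma$ units on average. We remove the dependence on $N$ by shrinking the model gradually.

**Proposition 7 (Sparsification).** *Let $k\ge32$, and let $\phi_1,\dots,\phi_N$ lie within distance $\rho>0$ of a subspace $U$ with $\dim U\le k/32$. For every probability vector $a$ there is a random probability vector $b$, with at most $k$ nonzero entries, such that $\xi=\sum_i(b_i-a_i)\phi_i$ satisfies:*

*(a) $\|\xi\|^2\le C\rho^2/k$ always;*

*(b) $\mathbb Ee^{\langle u,\xi\rangle}\le2\exp(C\rho^2\|u\|^2/k^2)$ for every function $u$;*

*(c) $\mathbb Ee^{\sum_i(b_i-a_i)s_i}\le2\exp(C\|s\|_\infty^2/k)$ for every $s\in\mathbb R^N$.*

**Proof.** *One round.* A round has a parameter $n\ge k/4$ and acts on a current probability vector $p$. Discard the zero entries of $p$, and let $M$ be the number that remain. Put $\phi_i^\perp=\phi_i-\Pi_U\phi_i$. Give $\mathbb R^M$ the Euclidean norm
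$$\|c\|_*^2=\frac1{\rho^2}\Big\|\sum_ic_i\phi_i^\perp\Big\|^2+\frac1n\sum_i\frac{c_i^2}{p_i}.$$
Apply Lemma 6 in this norm, with
$$E=\Big\{c:\sum_ic_i=0,\ \sum_ic_i\Pi_U\phi_i=0\Big\},\qquad Q=\{c\in E:-p_i\le c_i\le3p_i\ \text{for all } i\},\qquad\sigma=\frac{16}n.$$
The round outputs the probability vector $p'=p+c$. Let $M'$ be its support size. We claim that if $p$ is random with $\mathbb EM\le2n$, then
$$\mathbb EM'\le n\qquad\text{and}\qquad\mathbb E\|c\|_*^2\le64/n.\tag{3}$$

Condition on $p$, and let $e_i$ be the $i$th coordinate vector. The variable $G_i=\langle G,e_i\rangle_*$ is a centered Gaussian with standard deviation at most $\|e_i\|_*\le1+(np_i)^{-1/2}$. Also, $c_iG_i\le3p_iG_i^++p_iG_i^-$. By Cauchy–Schwarz,
$$\mathbb E[\langle G,c\rangle_*\mid p]\le\frac4{\sqrt{2\pi}}\sum_i\Big(p_i+\sqrt{p_i/n}\Big)\le1.6\Big(1+\sqrt{M/n}\Big).$$
Averaging over $p$ and using Lemma 6, we get $\mathbb E\dim F\le\frac n{10}(1+\sqrt2)\le n/4$. Hence $\mathbb E\|c\|_*^2\le\sigma^2n/4=64/n$.

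To count the support, let $I=\{i:0<p_i'<4p_i\}$. The vectors of $E$ supported on $I$ form a subspace of dimension at least $|I|-\dim U-1$. The point $c$ can move a little in both directions along this subspace while staying in $Q$, so the subspace is parallel to $F$. Since $\dim U+1\le k/16\le n/4$, we obtain $\mathbb E|I|\le n/2$.

Every other nonzero entry has $p_i'=4p_i$. Given $p$, this has probability at most $1/4$, because $p_i'\ge0$ has mean $p_i$. Thus $\mathbb EM'\le n/2+\mathbb EM/4\le n$, proving (3).

*Iteration.* Let $n_j=2^jk/4$, and choose $J\geq 0$ with $2n_J\ge N$. Starting from $a$, run rounds with parameters $n_J,\dots,n_0$, and call the result $b$. By (3) and induction, the expected support size of $b$ is at most $k/4$.

The increments of the rounds are martingale differences, and $\|\sum_ic_i\phi_i\|\le\rho\|c\|_*$ for $c\in E$. Therefore
$$\mathbb E\|\xi\|^2\le\rho^2\sum_j64/n_j\le512\rho^2/k.$$
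In round $j$, every $c\in E$ satisfies
$$\Big|\Big\langle u,\sum_ic_i\phi_i\Big\rangle\Big|\le\rho\|u\|\,\|c\|_*,\qquad\Big|\sum_ic_is_i\Big|\le\sqrt{n_j}\,\|s\|_\infty\|c\|_*.$$
The noise levels $\sigma_j=16/n_j$ are deterministic, with $\sum_j\sigma_j^2\le C/k^2$ and $\sum_jn_j\sigma_j^2\le C/k$. Applying the exponential bound of Lemma 6 conditionally in each round gives (b) and (c) without the factor 2.

By Markov's inequality, with probability at least $1/2$ the support of $b$ has size at most $k$ and $\|\xi\|^2\le2048\rho^2/k$. We condition on this event, which at most doubles the expectations in (b) and (c). ∎

It remains to pass from the teacher to the student. Call $w$ *$\sigma$-white around $f$* if $w-f=\xi+\zeta$, where
$$\mathbb Ee^{\langle u,\xi\rangle}\le2e^{\sigma^2\|u\|^2}\ \text{ for all }u,\qquad\mathbb E\|\zeta\|^2\le\sigma^2.$$

**Claim 8.** *Let $w$ be $\sigma$-white around $f$, and let $Z=\sup_{t\in T_r(V)}\langle t,w-f\rangle$. Then $\mathbb EZ^2\le C\sigma^2\dim_r(V)$. Moreover, if $g\in V$ has misfit within $\tau$ of the infimum, then*
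$$\mathbb E\|g-f\|^2\le C\big(\sigma^2\dim_r(V)+r^2+\operatorname{dist}(f,V)^2+\mathbb E\tau\big).$$

**Proof.** Chernoff's bound gives
$$\Pr\big(|\langle u,\xi\rangle|>x\sigma\|u\|\big)\le\min(1,4e^{-x^2/4})\le2e^{-x^2/8}.$$
Under this tail condition, Talagrand's comparison theorem [Ver18, Theorems 8.5.5 and 8.6.1] states that $\mathbb E\sup_{t\in T}\langle t,\xi\rangle^2\le C\sigma^2(1+\omega(T)^2)$ for every subset $T$ of the unit ball containing $0$. The term $\zeta$ adds at most $\|\zeta\|$ to $Z$. This proves the first statement.

Fix $v\in V$ and put $s=\|g-v\|$. Expanding $\|g-w\|^2\le\|v-w\|^2+\tau$ gives $s^2\le2\langle g-v,w-v\rangle+\tau$. If $s>r$, then $(g-v)/s\in T_r(V)$, so $s^2\le2s(Z+\|v-f\|)+\tau$. In either case,
$$s\le r+2Z+2\|v-f\|+\sqrt\tau.$$
Now use $\|g-f\|\le s+\|v-f\|$, take second moments, and take the infimum over $v$. ∎

**Proof of Theorem 2.** If $\rho=0$, then $\mathcal D$ spans at most $k/32$ dimensions. Carathéodory's theorem gives $f^\star\in\mathcal W_k$, and we take $w=f^\star$.

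Otherwise, choose $U$ with $\dim U\le k/32$ that is within $2\rho$ of every unit. Write $f^\star=\sum_ia_i\phi_i$, take $b$ from Proposition 7, and let $w=\sum_ib_i\phi_i$. Part (a) bounds its error.

In both cases $w$ is $C\rho/k$-white around $f^\star$, so Claim 8 gives (2). ∎

## 5 Good Predictors and Good Teachers

### 5.1 The Least-Squares Teacher

Let $e_1,e_2,\dots$ be orthonormal, let $\mathcal D=\{\pm e_i\}$, and let $f^\star=\frac1N\sum_{i\le N}e_i$ with $N>k$. We first measure errors relative to $\|f^\star\|^2=1/N$.

The most accurate linear combination of $k$ units copies $k$ coordinates of $f^\star$, and has relative error $1-k/N$. Whichever coordinates it copies, the student $\operatorname{span}(f^\star)$ has relative error $(1-k/N)^2$. In contrast, Theorem 1 gives every realizable $d$-dimensional student relative error at most $dN/k^2$.

For $k\ll N\ll k^2/d$, no $k$-unit model is much better than predicting zero, yet the students of our teacher are almost perfect. The quadratic limit of [MLY+25] is thus a consequence of the teacher's training rule, and can be avoided at the same capacity.

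The same example shows that Theorem 1 is tight within a factor of 16 for $2\le d\le2k$. Take $N=2k$. Every $k$-unit model has absolute error at least $1/(4k)$ on the first $N$ coordinates. The student spanned by $f^\star$ and $d-1$ of these coordinates, chosen at random, keeps error at least $(d-1)/(8k^2)$ in expectation.

### 5.2 Slow Scaling Laws

For targets in $K$, Theorem 2 teaches optimally without worsening the prediction exponent. This changes for harder targets. For $0<\alpha<1$, say that $f^\star$ has *rate $\alpha$* if for every $N\ge1$ some $f\in N^{(1-\alpha)/2}K$ has $\|f-f^\star\|^2\le N^{-\alpha}$. This is the standard interpolation condition under which $k$ units achieve error $O(k^{-\alpha})$ [BCDD08].

**Proposition 9 (The Price of Teaching).** *Let $k\ge32$, and let $N$ be an integer with $16k\le N\le k^2/d$. Allow the teacher to be any random linear combination of $k$ units.*

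*(a) Every target of rate $\alpha$ has a teacher with error at most $CN^{1-\alpha}/k$, all of whose realizable $d$-dimensional linear students have expected error at most $CN^{-\alpha}$.*

*(b) For $\mathcal D=\{\pm e_i\}$ there is a target of rate $\alpha$ such that, if the student $\operatorname{span}(f^\star)$ has expected error at most $N^{-\alpha}/4$, then the teacher has expected error at least $N^{1-\alpha}/(16k)$.*

**Proof.** For (a), put $R=N^{(1-\alpha)/2}$ and take $f$ from the definition. Apply Theorem 2 to $f/R$, and multiply the teacher by $R$. Its error is at most $C(R^2/k+N^{-\alpha})$, and that of the student is at most $C(dR^2/k^2+N^{-\alpha})$. The conditions on $N$ give the claim.

For (b), let $f^\star=N^{-(1+\alpha)/2}\sum_{i\le N}e_i$, so that $\|f^\star\|^2=N^{-\alpha}$. It has rate $\alpha$: use $f=0$ at scales below $N$ and $f=f^\star$ at the others. The hypothesis on the student implies $\mathbb E\langle w,f^\star\rangle\ge\|f^\star\|^2/2$. Since $w$ has at most $k$ nonzero coordinates, $\langle w,f^\star\rangle\le\sqrt{k/N}\,\|w\|\|f^\star\|$. Hence
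$$\mathbb E\|w-f^\star\|\ge\Big(\tfrac12\sqrt{N/k}-1\Big)\|f^\star\|\ge\tfrac14\sqrt{N/k}\,\|f^\star\|,$$
and Jensen's inequality finishes the proof. ∎

Taking $N\approx k^2/d$ doubles the exponent from $\alpha$ to $2\alpha$. For fixed $d$, the price is a teacher error of order $k^{1-2\alpha}$, which even grows with $k$ when $\alpha<1/2$.

## 6 Conclusion

A large misfit can be built into a weak model without knowing its student. For every parametric dictionary, the optimal construction improves the scaling exponent by exactly one. The same mechanism applies to deep teachers and to committees of classifiers.

Our results have several limitations. The construction uses the input distribution and a wide model or pool that represents the target, so it makes no claim about ordinarily trained teachers. The student's class must be independent of the teacher's randomness. Theorem 3 concerns worst-case tasks and least-squares students. We have not analyzed the running time of Proposition 7, or the effect of estimating its inner products from data. Finally, Theorem 4 needs smooth activations, and we do not know the optimal rate for deep networks.

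## Appendix A. Optimality for Every Dictionary

The lower bound finds a subspace, of dimension not much larger than $k$, inside which every teacher must make a large error. It applies to any weak class with a small cover.

**Lemma 10.** *Suppose that $\rho_n>0$, and put $\delta=\rho_n/(34\sqrt n)$. Let $\mathcal W$ be any class covered by $2^n$ balls of radius $\delta$. There is $f^\star\in K$ such that every $w\in\mathcal W$ has error at least $\delta^2$. Moreover, for every distribution on $\mathcal W$ and every $2\le d\le n+1$, some subspace $V\ni f^\star$ of dimension at most $d$ has*
$$\mathbb E\|\Pi_Vw-f^\star\|^2\ge(d-1)\delta^2/n.$$

**Proof.** By the definition of $\rho_n$, we can choose units $\phi_0,\dots,\phi_n$ so that each is at distance at least $\rho_n/2$ from the span of its predecessors. Their convex hull $\Delta\subseteq K$ is an $n$-dimensional simplex of volume at least
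$$(\rho_n/2)^n/n!\ge(\rho_n/2n)^n.$$

Project the centers of the cover onto the affine hull of $\Delta$. Within this hull, the balls of radius $2\delta$ around the projected centers have total volume at most
$$2^n(2\delta)^n(2\pi e/n)^{n/2}<(\rho_n/2n)^n,$$
because $8\sqrt{2\pi e}<34$. Choose $f^\star\in\Delta$ outside these balls. Let $E$ be the $n$-dimensional subspace parallel to $\Delta$. By the triangle inequality, $\|\Pi_E(w-f^\star)\|\ge\delta$ for every $w\in\mathcal W$.

Let $V$ be spanned by $f^\star$ and a uniformly random set of $d-1$ vectors from an orthonormal basis of $E$. For each $w$,
$$\mathbb E_V\|\Pi_Vw-f^\star\|^2=\mathbb E_V\|\Pi_V(w-f^\star)\|^2\ge\frac{d-1}n\,\delta^2 .$$
Average over $w$, and fix a $V$ that attains at least the mean. ∎

**Proof of Theorem 3.** Theorem 2 gives
$$\mathsf P_k\le C\rho_{\lfloor k/32\rfloor}^2/k,\qquad\mathsf T_k(d)\le Cd\rho_{\lfloor k/32\rfloor}^2/k^2 .$$
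So the exponents are at least $1+2\beta$ and $2+2\beta$. This settles the case $\beta=\infty$.

For the converse, approximate each of the $k$ units to within $\delta/2$, and the weight vector to within $\delta/2$ in $\ell_1$. This covers $\mathcal W_k$ by $(2A/\delta)^{pk}(6/\delta)^k$ balls of radius $\delta$.

Fix $\beta'>\beta$. Infinitely many $n$ satisfy $\rho_n\ge n^{-\beta'}$. For these $n$, the radius in Lemma 10 has $\log(1/\delta)=O(\log n)$. The lemma therefore applies to $\mathcal W_k$ with $k=\lfloor c'n/\log n\rfloor$, where $c'>0$ depends only on $A$, $p$ and $\beta'$. It gives
$$\mathsf P_k\ge\frac{\rho_n^2}{34^2n},\qquad\mathsf T_k(d)\ge\frac{(d-1)\rho_n^2}{34^2n^2}.\tag{4}$$
Since $\log n/\log k\to1$, the exponents are at most $1+2\beta'$ and $2+2\beta'$. Let $\beta'\downarrow\beta$.

If $\rho_n=\Theta(n^{-\beta})$, then (4) holds for every $k\ge2$ with $n=\lceil C'k\log k\rceil$, where $C'$ depends on the dictionary. Comparing with the upper bounds proves the last statement. ∎

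## Appendix B. Deep Teachers

**Proof of Theorem 4.** Constants in this proof depend on $L$ and $B$. We replace $a^1,\dots,a^L$ in turn by probability vectors with at most $k$ nonzero entries. Units of weight zero can then be deleted. Every intermediate network has the required form.

Consider step $\ell$, and condition on the earlier steps. Write $a=a^\ell$. Let $\Phi(a)$ be the function computed by the current network, with its other parameters held fixed. By the chain rule, the functions $\chi_i=\partial\Phi/\partial a_i$ are bounded by $C$. Apply Proposition 7 to the $\chi_i$, with $U=\{0\}$, to obtain $b$. Write
$$\Phi(b)-\Phi(a)=\xi_\ell+\zeta_\ell,\qquad\xi_\ell=\sum_i(b_i-a_i)\chi_i .$$
Then $\|\xi_\ell\|^2\le C/k$, and conditionally on the past, $\mathbb Ee^{\langle u,\xi_\ell\rangle}\le2e^{C\|u\|^2/k^2}$.

The output is linear in $a^L$, so $\zeta_L=0$. For $\ell<L$, fix an input $x$ and put
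$$\delta_j=\sum_i(b_i-a_i)W^\ell_{ji}h_i^\ell(x),\qquad\Delta^2=\sum_ja_j^{\ell+1}\delta_j^2 .$$
Differentiate along the segment from $a$ to $b$. The first two derivatives of $h_j^{\ell+1}(x)$ are bounded by $|\delta_j|$ and $\delta_j^2$. Those of each weighted sum over layer $\ell+1$ are therefore bounded by $B\Delta$ and $B\Delta^2$. Since $(\psi\circ z)''=\psi''(z)z'^2+\psi'(z)z''$, bounds of the form $C\Delta$ and $C\Delta^2$ persist through the remaining layers. Taylor's theorem and Jensen's inequality give
$$\zeta_\ell(x)^2\le C\Delta^4\le C\sum_ja_j^{\ell+1}\delta_j^4 .$$
By Proposition 7(c), $\mathbb E\delta_j^4\le C/k^2$ for every $j$ and $x$. Hence $\mathbb E\|\zeta_\ell\|^2\le C/k^2$.

The final network satisfies $w-f^\star=\xi+\zeta$, where $\xi=\sum_\ell\xi_\ell$ and $\zeta=\sum_\ell\zeta_\ell$. Thus $\mathbb E\|w-f^\star\|^2\le C/k$ and $\mathbb E\|\zeta\|^2\le C/k^2$. By Jensen's inequality and successive conditioning,
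$$\mathbb Ee^{\langle u,\xi\rangle}\le\big(\mathbb Ee^{\langle Lu,\xi\rangle}\big)^{1/L}\le2e^{C\|u\|^2/k^2}.$$
So $w$ is $C/k$-white around $f^\star$, and Claim 8 applies. ∎

## Appendix C. Committees of Classifiers

**Proof of Theorem 5(a).** Proposition 7, with $U=\{0\}$, gives a committee $w$ that is $C/k$-white around $\bar f$. Let $q=\mathcal P(g\ne f^\star)$, so that $\|g-f^\star\|=2\sqrt q$.

The student agrees with the committee at least as well as $f^\star$ does, so $\langle g-f^\star,w\rangle\ge0$. The margin condition gives $\langle g-f^\star,\bar f\rangle\le-2\gamma q$. Hence
$$2\gamma q\le\langle g-f^\star,w-\bar f\rangle .$$
Take $r=\sqrt\varepsilon$ and $f=\bar f$ in Claim 8. If $q>\varepsilon/4$, the right side is at most $2\sqrt q\,Z$, so $q\le Z^2/\gamma^2$. By (1),
$$\mathbb Eq\le\frac\varepsilon4+\frac{Cd\log(2/\varepsilon)}{\gamma^2k^2},$$
which is at most $\varepsilon$ for the stated $k$. ∎

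**Proof of Theorem 5(b).** We choose $c$ last. Let $k=\lceil c\gamma^{-1}\sqrt{d/\varepsilon}\,\rceil$. The hypotheses imply
$$\gamma\le c,\qquad\gamma k\ge1,\qquad d\le ck,\qquad\gamma^2k\le2c,\qquad\varepsilon\gamma^2k^2\le4c^2d.\tag{5}$$
For independent uniform signs $\eta_i$ and any vector $t$, we have $\mathbb E(\sum_i\eta_it_i)^4\le3\|t\|_2^4$. The Paley–Zygmund inequality therefore gives
$$\Pr\Big(\Big|\sum_i\eta_it_i\Big|\ge\tfrac12\|t\|_2\Big)\ge\tfrac3{16}.\tag{6}$$

*Step 1: voting patterns.* Let $b\in\mathbb R^{2k}$ be a probability vector with at most $k$ nonzero entries. Draw $z\in\{\pm1\}^{2k}$ by pairing the coordinates uniformly at random and giving each pair opposite random signs.

Each index in the support of $b$ is paired outside the support with probability at least $1/2$. So the sum of $|b_i-b_j|$ over pairs lies in $[0,1]$ and has mean at least $1/2$. With probability at least $1/3$ it is at least $1/4$, and then the sum of squares is at least $1/(16k)$. By (6),
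$$\Pr\Big(|z\cdot b|\ge\frac1{8\sqrt k}\Big)\ge\frac1{16}.$$
Call $z$ *active for $b$* when this event holds.

These events are unions of two halfspaces, so they form a family of VC dimension $O(k)$. On $M$ independent samples, the largest deviation of their frequencies from their probabilities has mean $O(\sqrt{k/M})$ [Ver18, Theorem 8.3.23]. Hence, for an absolute integer $C_0$, there are $M=C_0k$ zero-sum sign vectors $z_1,\dots,z_M$ such that, for every $b$, at least $M/32$ of them are active.

*Step 2: the instance.* An input is a triple $(m,\eta,J)$. Here $m\in[M]$ and $\eta\in\{\pm1\}$ are uniform, and $J$ is a uniform set of $\lceil\gamma k\rceil$ of the $k$ negative coordinates of $\eta z_m$. Classifier $\phi_i$ outputs $1$ if $i\in J$, and $\eta z_{m,i}$ otherwise. The target is $f^\star\equiv1$.

The average of the $2k$ classifiers equals $\gamma'=\lceil\gamma k\rceil/k$ everywhere. By (5), $\gamma\le\gamma'\le2\gamma\le1/2$ when $c\le1/4$. So the instance has margin $\gamma$. On the cell of inputs with given $(m,\eta)$, the committee with weights $b$ has mean
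$$\gamma'+(1-\gamma')\,\eta\,(z_m\cdot b).$$

*Step 3: a random student.* Let $s=\lceil2048\,\varepsilon M/d\rceil$. By (5) and $\varepsilon\le c^2$, we have $ds\le M$ when $c$ is small. Choose disjoint $s$-element sets $I_1,\dots,I_d\subseteq[M]$ uniformly at random, and independent uniform signs $\eta_m$. Let $X_t$ be the union of the cells $(m,\eta_m)$ with $m\in I_t$. It has mass $s/(2M)$.

Let $V$ consist of the classifiers that are constant on each $X_t$ and equal to $1$ elsewhere. This class contains $f^\star$ and has VC dimension $d$. The student is wrong on all of $X_t$ whenever
$$\gamma's+(1-\gamma')\sum_{m\in I_t}\eta_m(z_m\cdot b)<0.\tag{7}$$

Fix $b$. The fraction of $m\in I_t$ with $z_m$ active has mean at least $1/32$, so it is at least $1/64$ with probability at least $1/64$. In that case, (6) and symmetry show that the sum in (7) is at most $-\sqrt{s/k}/128$ with probability at least $3/32$. This implies (7) provided that $\gamma^2sk<2^{-18}$. By (5),
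$$\gamma^2sk\le\gamma^2k+2048\,C_0\,\varepsilon\gamma^2k^2/d\le2c+8192\,C_0c^2,$$
so the proviso holds when $c$ is small enough.

For every $b$, the student's error averaged over $V$ is therefore at least
$$d\cdot\frac s{2M}\cdot\frac3{2048}\ge\frac32\,\varepsilon .$$
Averaging over any distribution of committees, we obtain a fixed class $V$ whose expected error exceeds $\varepsilon$. ∎
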